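# ON THE LENGTHS OF THE ITERATES IN KARUSH'S METHOD FOR A BOUNDED OPERATOR

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $A$ be a bounded self-adjoint operator on a real Hilbert space. Fix a vector $x^0\ne0$ and an integer $s\ge2$. Let $x^{k+1}$ minimize the Rayleigh quotient on the span of $x^k,Ax^k,\dots,A^{s-1}x^k$, scaled so that $x^{k+1}-x^k$ is orthogonal to $x^k$. This is the iteration of Karush [5], now called the restarted Lanczos method. The lengths $|x^k|$ increase, and they converge exactly when the squared angles between successive iterates have a finite sum.

In finite dimensions Karush proves convergence in direction first. He then obtains convergence in length from the limiting eigenvector and the gap above its eigenvalue. We ask whether the lengths still converge when there is no gap and no eigenvector to approach.

The answer depends on $s$. For $s=2$ the lengths converge for every $A$ and every $x^0$. For each $s\ge3$ they can diverge, even when $A$ is compact: the iterates may pass close to infinitely many eigenvectors, one at each step. This is Theorem 3 of §6.

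The question also bears on speed. Suppose that the bottom of the spectrum present in $x^0$ is not isolated. We show that bounded lengths then force the Rayleigh quotients to converge more slowly than every geometric sequence. For $s=2$ this therefore holds for all such initial vectors. For $s\ge3$ we obtain examples, with no gap, in which the convergence is doubly exponential.

Karush took up bounded operators in [6], and Zhuk [7] studied the limiting parameters of the method in Hilbert space. We have not had the full texts of these two papers, and claim no novelty for the convergence of the Rayleigh quotients or for the case of an eigenvalue at the bottom. We know of no earlier form of Theorems 2 and 3.

It is useful to compare restarted conjugate gradients for linear equations. There a monotone quantity of Akaike [1] and Forsythe [4] excludes superlinear convergence; the limiting directions are treated in [3]. In the eigenvalue problem the corresponding quantity becomes monotone after multiplication by $|x^k|$, and this is our starting point.

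**2. A criterion for convergence in length.** We restrict $A$ to the closed invariant subspace generated by $x^0$. The finite-dimensional case is settled in [5], so we assume infinite dimension. By an affine change of $A$, the least and greatest points of the spectrum are $0$ and $1$.

Let $x_k=x^k/|x^k|$ have spectral measure $\mu_k$, with mean $\nu_k$ and variance $\beta_k^2$. Let $p_k$ be the monic orthogonal polynomial of degree $s$ for $\mu_k$. Its roots, the Ritz values, are simple and lie in $(0,1)$. The least is $\nu_{k+1}$; call the next $\theta_k$. Put
$$q_k(\lambda)=\frac{p_k(\lambda)}{\lambda-\nu_{k+1}},\qquad \Delta_k=\nu_k-\nu_{k+1},\qquad t_k=\frac{|p_k(A)x_k|}{\beta_k}.$$
Then $x^{k+1}$ is a multiple of $q_k(A)x^k$. Let $c_k,\sigma_k$ be the cosine and sine of the angle between $x^k$ and $x^{k+1}$. Expanding $x_k$ in Ritz vectors gives
$$|x^{k+1}|=\frac{|x^k|}{c_k},\qquad \Delta_k\ge\sigma_k^2(\theta_k-\nu_{k+1}),\qquad d\mu_{k+1}=\frac{q_k(\lambda)^2}{c_k^2\,q_k(\nu_{k+1})^2}\,d\mu_k.\tag{1}$$
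It follows that $\nu_k\to0$. For if $\nu_k\ge2\delta>0$ for all $k$, each step multiplies $\mu_k([0,\delta])$ by at least $(1+\delta)^2$.

LEMMA 1. *We have $t_{k+1}\ge c_kt_k$ and $\theta_k\ge t_k^2$.*

*Proof.* Put $z_k=q_{k-1}(A)\cdots q_0(A)x_0$ and $r_k=(A-\nu_k)z_k$. Then $r_{k+1}=p_k(A)z_k$ and $|r_{k+1}|=t_k|r_k|$. By orthogonality, as in [4],
$$(r_{k+2},(A-\nu_{k+1})z_k)=(p_{k+1}(A)z_k,\,p_k(A)z_k)=|r_{k+1}|^2.$$
From $((A-\nu_{k+1})x_k,x_{k+1})=0$ we get $c_k\Delta_k\le\sigma_k\beta_k$. Hence $|(A-\nu_{k+1})z_k|\le|r_k|/c_k$, and Schwarz's inequality gives the first assertion.

Let $b_1=\beta_k,b_2,\dots$ be the off-diagonal entries of the Jacobi matrix of $\mu_k$, so that $t_k=b_2\cdots b_s$. The principal block with indices $2,\dots,s+1$ is positive definite with diagonal at most $1$. Its elimination pivot of index $j\le s$ is therefore at least $b_j^2$. So the block with indices $2,\dots,s$ has determinant, and hence least eigenvalue, at least $t_k^2$. By interlacing, that eigenvalue is at most $\theta_k$.

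THEOREM 1. *The following are equivalent:*

(a) *$|x^k|$ has a finite limit;*

(b) *$t_k$ does not tend to $0$;*

(c) *$\inf\theta_k>0$.*

*They hold if $\mu_0$ has an atom at $0$ or a non-zero absolutely continuous part. If they hold and $0$ is not isolated in the spectrum, then $\nu_k^{1/k}\to1$.*

*Proof.* By Lemma 1, (a) implies (b). Under (b), $t_k^2>2\nu_k$ for some $k$. For such $k$, Lemma 1 and (1) give $t_{k+1}^2\ge t_k^2-2\Delta_k$. Thus $t_k^2-2\nu_k$ never decreases afterwards, and (c) follows. By (1), (c) gives $\sum\sigma_k^2<\infty$, which is (a).

The case of an atom follows from $1\ge\mu_k(\{0\})\ge\mu_0(\{0\})|x^k|^2/|x^0|^2$.

Suppose that $\mu_0$ has density bounded below on a set of positive measure. Jensen's inequality on that set gives $|P(A)x_0|\ge c^{\deg P}$, with $c>0$, for all monic $P$ with roots in $[0,1]$. Applied to $|r_k|=\beta_0t_0\cdots t_{k-1}$, this gives (b).

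Finally, if $\theta_k\ge\delta$ for all $k$, then (1) gives
$$\nu_k\ge\int_0^\delta\lambda(1-\lambda/\delta)^{2(s-1)k}\,d\mu_0,$$
which proves the last assertion.

**3. Divergence for $s\ge3$.** We construct an orbit in which one discarded Ritz value equals an eigenvalue at every step.

THEOREM 2. *Let $s\ge3$. Suppose that $A$ has eigenvalues $m_1>\dots>m_{s-2}>\lambda_{-1}>\lambda_0>\lambda_1>\cdots$ with*
$$\sum_k2^{-k/2}\,|\log(\lambda_k-\lambda_{k+1})|<\infty,$$
*and let $y_k$ be an eigenvector for $\lambda_k$. Then there is an $x^0$ such that, for all $k\ge0$,*
$$\sin\angle(x^k,y_k)\le\exp(-2^{k/2}),\qquad \lambda_{k+2}<\nu_{k+1}<\lambda_{k+1}.$$
*In particular $|x^{k+1}|\ge\frac12\exp(2^{k/2})\,|x^k|$.*

*Proof.* We may place the eigenvalues in $[0,1]$. With $M=\{m_1,\dots,m_{s-2}\}$, define
$$\begin{array}{llll}h_k=\lambda_k,&U_k=M,&W_k=\{\lambda_{k-1}\}&(k\text{ even}),\\ h_k=\lambda_{k-2},&U_k=\{\lambda_{k-2}\},&W_k=M&(k\text{ odd}).\end{array}$$
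Step $k$ is to remove $h_k$. Let $X_k$ be $U_k\cup W_k\cup\{\lambda_k,\lambda_{k+1},\lambda_{k+2}\}$ with $h_k$ deleted. It has $s+1$ points, and $X_{k+1}\cup\{h_{k+1}\}=X_k\cup\{\lambda_{k+3}\}$. Put $\Pi_k(\lambda)=\prod_{x\in X_k}(\lambda-x)$.

Let $g_k$ be the least gap among the listed eigenvalues down to $\lambda_{k+2}$. Put $E_k=1+\log(1/g_k)$ and $F_k=E_0+\dots+E_k$. Then $\sum2^{-k/2}F_k<\infty$.

Take a large number $K$ and parameters $\varepsilon_{k,x}\in[-\frac12,\frac12]$ for $x\in X_k$. We define weights $w_k=e^{-L_k}$ recursively. The constants in $O(\cdot)$ are independent of $k$, $K$ and the parameters.

At the start of step $k$ we shall have
$$L_k(\lambda_k)=0,\quad L_k=a_k+O(F_k)\ \text{on }U_k,\quad L_k=a_k+d_k+O(F_k)\ \text{on }W_k,\quad a_k,d_k\ge\tfrac14K2^{k/2},\tag{2}$$
where $a_k=L_k(\lambda_{k+1})$ and $a_k+d_k=\min_{W_k}L_k$. For $k=0$ impose these equalities exactly, with $a_0=d_0=K$. For large $K$, both $a_k$ and $d_k$ dominate every error $O(F_k)$.

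We use the dual weights (cf. [2], [3])
$$r_x=\frac{1+\varepsilon_{k,x}}{w_k(x)\Pi_k'(x)^2}\qquad(x\in X_k).$$
Choose the new weight $w_k(\lambda_{k+2})$ so that $\sum r_x/(h_k-x)=0$. Among the known terms, those from $W_k$ dominate, and $W_k$ lies above $h_k$. Hence the new weight is positive, and $L_k(\lambda_{k+2})=a_k+d_k+O(F_k)$. Put
$$R_k=\sum r_x=e^{a_k+d_k+O(F_k)},\qquad p_k(\lambda)=\frac{\Pi_k(\lambda)}{R_k}\sum_{x\in X_k}\frac{r_x}{\lambda-x}.$$
This polynomial is monic of degree $s$, and its roots interlace $X_k$. One root is $h_k$. The least root $\nu$ lies in $(\lambda_{k+2},\lambda_{k+1})$.

Subtracting the equations for these two roots gives
$$\sum_{x\in X_k}\frac{r_x}{(h_k-x)(\nu-x)}=0.$$
The positive terms total at least $r_{\lambda_{k+2}}$. The negative terms come from $\lambda_{k+1}$ and, for odd $k$, from $\lambda_k$; the latter has size $e^{O(F_k)}$. Therefore $\lambda_{k+1}-\nu\le e^{-d_k+O(F_k)}\le g_k/2$. All other denominators now have modulus at least $g_k^2/2$, and the same equation yields $\lambda_{k+1}-\nu=e^{-d_k+O(F_k)}$.

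Set $q_k=p_k/(\lambda-\nu)$. Let $w_{k+1}$ be the multiple of $q_k^2w_k$ for which $w_{k+1}(\lambda_{k+1})=1$. On $X_k$ it is proportional to $(1+\varepsilon_{k,x})r_x/(x-\nu)^2$. Thus
$$L_{k+1}(x)=a_k+2d_k-L_k(x)+O(F_k)\qquad(x\in X_k,\ x\ne\lambda_{k+1}),$$
and the oscillation of $L_k$ on $M$ increases by only $O(E_k)$. This gives the equalities in (2) at $k+1$, with
$$a_{k+1}=d_k+O(F_k),\qquad d_{k+1}=\begin{cases}d_k+O(F_k)&(k\text{ even}),\\a_k+d_k+O(F_k)&(k\text{ odd}).\end{cases}$$
For even $k$ we get $d_{k+2}=2d_k+O(F_{k+1})$. Since $\sum2^{-k/2}F_k<\infty$, it follows that $d_k=(K+O(1))2^{\lfloor k/2\rfloor}$. The induction closes for large $K$.

For $j\ge k+3$, define $w_k(\lambda_j)$ by running the same multiplication rule backwards from step $j-2$. At each step $i\le j-3$, both $\lambda_j$ and $\lambda_{j-1}$ lie below all roots of $q_i$, so $|q_i(\lambda_j)|\ge|q_i(\lambda_{j-1})|$. Hence
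$$\frac{w_k(\lambda_j)}{w_k(\lambda_{j-1})}\le\frac{w_{j-2}(\lambda_j)}{w_{j-2}(\lambda_{j-1})}\le e^{-d_{j-2}/2}.\tag{3}$$
It follows that $R_k\sum_{j\ge k+3}w_k(\lambda_j)\le\frac12$, with convergence uniform in the parameters. The formula
$$\varepsilon^*_{k,x}=-R_k\sum_{j\ge k+3}w_k(\lambda_j)\,p_k(\lambda_j)\,\frac{\Pi_k(\lambda_j)}{\lambda_j-x}$$
therefore maps the cube of parameters into itself, continuously in the product topology. By the Schauder–Tychonoff theorem it has a fixed point.

At a fixed point, the integral of $p_k\Pi_k/(\lambda-x)$ against $w_k$ equals $1/R_k$ for every $x\in X_k$. The differences of the polynomials $\Pi_k/(\lambda-x)$ span all polynomials of degree less than $s$. So $p_k$ is the orthogonal polynomial of $w_k$. If $x^0$ has spectral measure $w_0$, then $\mu_k$ is proportional to $w_k$ for every $k$.

The bound on the angle now follows from (2) and (3) for large $K$. Since $y_k\perp y_{k+1}$, it gives $c_k\le2\exp(-2^{k/2})$. This completes the proof.

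The theorem applies to the compact operator with eigenvalues $n^{-2}$. It also applies to the eigenvalues $\exp(-\kappa^n)$ with $1<\kappa<\sqrt2$, for which $\nu_k$ tends to $0$ doubly exponentially.

**4. Recursions for $s=2$.** From now on $s=2$. Let $x_k,u_k,v_k$ be the first three orthonormal Lanczos vectors:
$$Ax_k=\nu_kx_k+\beta_ku_k,\qquad Au_k=\beta_kx_k+\alpha_ku_k+t_kv_k.$$
The Ritz vectors are $x_{k+1}=c_kx_k-\sigma_ku_k$ and $w_k=\sigma_kx_k+c_ku_k$. Their residuals are $-\sigma_kt_kv_k$ and $c_kt_kv_k$. Consequently $u_{k+1}=-v_k$, and
$$\beta_{k+1}=\sigma_kt_k,\qquad \Delta_k=\theta_k-\alpha_k=\sigma_k^2(\theta_k-\nu_{k+1}),\qquad\beta_k^2=\Delta_k(\theta_k-\nu_k).\tag{4}$$

We use the following measures.

- $\rho_k$ is the spectral measure of $u_k$. Its mean is $\alpha_k$ and its variance is $V_k=\beta_k^2+t_k^2$.
- $\eta_k$ is the spectral measure of $t_kv_k$ for the compression of $A$ to $\{x_k,u_k\}^\perp$.
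- $\eta_k'$ is the spectral measure of the projection of $Av_k$ for the compression to $\{x_k,u_k,v_k\}^\perp$. Call its mass $\tau_k^2$.
- $\Psi_k=\eta_k+\beta_k^2\delta_{\nu_k}$.

The compression to $\{x_{k+1},u_{k+1}\}^\perp$ has $w_k$ as an eigenvector. Hence
$$\eta_{k+1}=\eta_k'+c_k^2t_k^2\,\delta_{\theta_k},\qquad t_{k+1}^2=t_k^2-\beta_{k+1}^2+\tau_k^2.\tag{5}$$
Since $\beta_k^2\le\Delta_k$, the numbers
$$e_k=\Delta_k+\tau_k^2$$
have a finite sum. The probability measure $\eta_k/t_k^2$ has mean $\alpha_{k+1}$ and variance $\tau_k^2$. Writing $\hat m(z)=\int dm/(\lambda-z)$, we have the Schur complement formulas
$$1/\hat\rho_k(z)=\alpha_k-z-\hat\Psi_k(z),\qquad t_k^2/\hat\eta_k(z)=\alpha_{k+1}-z-\hat\eta_k'(z).\tag{6}$$
Finally, $(A-\theta_k)w_k=c_kt_kv_k$ and $w_k\perp v_k$ give
$$\int\frac{d\rho_{k+1}}{\lambda-\theta_k}=0,\qquad\int\frac{d\rho_{k+1}}{(\lambda-\theta_k)^2}\le\frac1{c_k^2t_k^2}.\tag{7}$$

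LEMMA 2. *Let $I=[a,b]$.*

(i) *If $a>\nu_k$, then $\rho_{k+1}(I)\ge\operatorname{dist}(\theta_k,I)^2\rho_k(I)/t_k^2$.*

(ii) *If $a<\theta_k<b$ and $\rho_{k+1}(I)<c_k^2t_k^2/36$, then $\theta_k$ is within $18V_{k+1}/(b-a)^2$ of one endpoint, and $\rho_{k+1}$ has mass at least $\frac13$ beyond the other.*

*Proof.* The first part follows from
$$t_k^2(\lambda-\nu_k)^2\,d\rho_{k+1}=(\lambda-\theta_k)^2(\lambda-\nu_{k+1})^2\,d\rho_k.$$
For the second, consider the first integral in (7). By Schwarz's inequality, $I$ contributes less than $\frac16$ in modulus. One side of $I$ has mass at least $\frac13$ and contributes at least $\frac13$ in modulus. The other side must then contribute more than $\frac16$. By the variance, its mass is at most $3V_{k+1}/(b-a)^2$, and the bound on the distance follows.

LEMMA 3. *We have $|\alpha_{k+2}-\theta_k|\le\tau_k^2/t_{k+1}^2$ and*
$$|\alpha_{k+2}-\theta_k|\,|\alpha_{k+3}-\theta_k|\le\tau_{k+1}^2+\frac{t_{k+2}}{c_kt_k}\,\tau_k\tau_{k+2}.$$

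*Proof.* Taking means in (5) gives the first inequality. Since $\eta_{k+1}$ has an atom of mass at least $c_k^2t_k^2$ at $\theta_k$, the eigenvector equation for this atom gives
$$\alpha_{k+2}-\theta_k=\int\frac{d\eta'_{k+1}}{\lambda-\theta_k},\qquad\int\frac{d\eta_{k+1}'}{(\lambda-\theta_k)^2}\le\frac{\tau_k^2}{c_k^2t_k^2}.$$
Thus
$$(\alpha_{k+2}-\theta_k)(\alpha_{k+3}-\theta_k)=\tau_{k+1}^2+\int\frac{\alpha_{k+3}-\lambda}{\lambda-\theta_k}\,d\eta'_{k+1}.$$
Now use Schwarz's inequality, the relation $\eta_{k+1}'\le\eta_{k+2}$, and the variance of $\eta_{k+2}$.

**5. The surviving spectrum.** By Theorem 1 we must exclude $t_k\to0$. *We assume $t_k\to0$ in Lemmas 4–6.* In this section we show that the supports of the $\mu_k$ then shrink to two points.

LEMMA 4. *Fix $0<\delta\le1$ and $K>0$. Almost every real $a$ satisfies*
$$|a-\theta_k|\le KV_{k+1},\qquad|\alpha_{k+1}-\theta_k|\ge\delta\tag{8}$$
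*for only finitely many $k$.*

*Proof.* Put $\kappa=\delta/20$. Divide the indices into consecutive blocks $[n,n')$ as follows. With $T=t_n^2$, let $n'$ be the least integer above $n$ for which $e_n+\dots+e_{n'+3}>\kappa T$. It exists because (5) and $t_k\to0$ give $T\le\sum_{j>n}e_j$. Each $e_j$ is counted for at most five blocks, so the numbers $T$ have a finite sum.

In a block with one index, the points $a$ satisfying (8) have measure at most $2K(T+\tau_n^2)$. In any other block $e_n+\dots+e_{n'+2}\le\kappa T$. Hence $t_j^2$ for $n\le j\le n'+2$, and $c_j^2t_j^2$ for $n\le j\le n'+1$, lie in $[T/2,2T]$. The first part of Lemma 3 gives
$$\sum_{j=n}^{n'}|\theta_{j+2}-\theta_j|\le3\kappa.$$
If (8) occurs in the block, it follows that $|\alpha_{k+3}-\theta_k|\ge\delta/2$ throughout the block. The second part of Lemma 3 then gives the finer bound
$$\sum_{k=n}^{n'-1}|\theta_{k+2}-\theta_k|\le\kappa T+6\kappa T/\delta\le T.$$
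Also $V_{k+1}=t_k^2+\tau_k^2\le3T$. So the points satisfying (8) in this block lie in two intervals of length $(6K+2)T$. The Borel–Cantelli lemma completes the proof.

LEMMA 5. *The set $Z=\bigcap_k\operatorname{supp}\mu_k$ equals $\{0,1\}$.*

*Proof.* Step $k$ can remove only $\theta_k$ from the support, so $Z$ contains $0$ and $1$.

Consider finitely many disjoint closed intervals in $(0,2)$, each with a point of $Z$ in its interior. Let $d_k$ be the smaller of $1$ and the distance from $\theta_k$ to their endpoints. We choose the endpoints different from all $\theta_k$ and outside the null sets of Lemma 4 for all rational $\delta,K$. By Fatou's lemma, applied to integration over the endpoints, we may also require
$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\log(1/d_k)<\infty.\tag{9}$$
For each of these intervals $I$ and all large $k$, we have $\rho_k(I)>0$ and
$$\rho_{k+1}(I)\ge\begin{cases}t_k^2/72&(\theta_k\in I),\\d_k^2\,\rho_k(I)/t_k^2&(\theta_k\notin I).\end{cases}\tag{10}$$
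The second line is Lemma 2(i). In the first, $c_k^2\ge\frac12$ by (4). Since $V_k\to0$, a failure would give (8) at an endpoint, by Lemma 2(ii), with $\delta$ and $K$ depending only on $I$.

If $Z$ has three positive points, take three intervals. By (10), step $k$ multiplies the product of their masses by at least $d_k^6/(72t_k^2)$. By (9) and $t_k\to0$ this product is unbounded, which is impossible.

If $Z$ has exactly two positive points, take two intervals. The $\theta_k$ accumulate only on $Z$, because $V_k\to0$ and $\theta_k-\alpha_k\to0$. So there are $n$ and $d>0$ such that (10), $d_k\ge d$ and $t_k^2\le d^4/72$ hold for $k\ge n$. By (10), each interval contains $\theta_k$ for infinitely many $k$.

Let $k$ be large, with $\theta_k$ in neither interval. Choose an interval $I$ not containing $\theta_{k+1}$, and let $i\in[n,k)$ be the last index with $\theta_i\in I$. Then
$$1\ge\rho_{k+2}(I)\ge\frac{t_i^2}{72}\cdot\frac{d^4}{t_k^2t_{k+1}^2}\ge\frac{t_i^2}{t_{k+1}^2}.$$
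Such a step therefore does not lower $\min_{n\le i\le k}t_i$. Any other step multiplies this minimum by at least $c_k$, and $\sum\sigma_k^2$ over those steps is finite by (4). Hence $\inf t_k>0$, a contradiction.

**6. The main theorem.** It remains to exclude the situation of Lemma 5, which for $s=3$ does occur in Theorem 2. We shall find a spectral width that tends to $0$ and yet is almost non-decreasing.

By Lemma 5 and $V_k\to0$, for large $k$ the numbers $\alpha_k,\theta_k$ are both near $0$ or both near $1$. Call $k$ *low* or *high* accordingly. Also $\hat\rho_k(z)-1/(\alpha_k-z)\to0$ locally uniformly off $\{0,1\}$. By (5) and (6), all the measures of §4 are therefore supported in $[0,\epsilon_k]\cup[1-\epsilon_k,1]$, where $\epsilon_k\to0$.

Write $m^-$ and $m^+$ for the parts of a measure near $0$ and near $1$, and $|m|$ for its mass. From the variance of $\eta_k$ we obtain, for large $k$,
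$$|\eta_k^+|\le2t_k^2\tau_k^2\quad(k+1\text{ low}),\qquad|\eta_k^-|\le2t_k^2\tau_k^2\quad(k+1\text{ high}).\tag{11}$$

There are infinitely many high indices, by Lemma 2(i). There are infinitely many low ones, since otherwise $\sum\sigma_k^2<\infty$, contrary to Theorem 1. Call $k$ an *entry* if $k$ is high and $k-1$ is low. By (5),
$$\text{at an entry }k,\text{ the measure }\eta_k^-\text{ has an atom at }\theta_{k-1}>\nu_k.\tag{12}$$
Call $\Gamma>0$ *admissible* at an entry $l$ if, with $\zeta=\nu_l+\Gamma$,
$$\operatorname{supp}\Psi_l^-\subset[0,\zeta),\qquad\int\frac{d\Psi_l^-}{\zeta-\lambda}\le\alpha_l-\zeta.$$

LEMMA 6. *There is a constant $K$ with the following property. Let $k<l$ be sufficiently large consecutive entries, and put $e=e_k+\dots+e_{l-1}$. If $\Gamma\le\frac1{10}$ is admissible at $l$, then $(1+Ke)\Gamma$ is admissible at $k$.*

*Proof.* Below, $C$ denotes absolute constants, and $e$ is as small as we please. Put
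$$\zeta=\nu_l+\Gamma,\qquad D=\alpha_l-\zeta,\qquad D'=\theta_k-\zeta.$$
Both $D$ and $D'$ lie in $[\frac34,1]$. We first find $\gamma>0$ and $\Gamma_1\in[\Gamma,(1+Ce)\Gamma]$ such that $\eta_k^-$ is supported below $\nu_l+\Gamma_1$ and
$$\int\frac{d\eta_k^-}{\nu_l+\Gamma_1-\lambda}\le(1+Ce)D',\qquad|\eta_k^-|\le\gamma D',\qquad\gamma+\Delta_k\le\Gamma_1.\tag{13}$$

*Case 1: $l=k+2$.* Write $j=k+1$ and $t=t_j$. By (4) and (5),
$$\Psi_l=\eta_j'+t^2(c_j^2\delta_{\theta_j}+\sigma_j^2\delta_{\nu_l}).$$
Let $Q$ be the contribution of the two displayed atoms to $\int d\Psi_l^-/(\zeta-\lambda)$. Admissibility gives $Q\le D$ and $-\hat\eta_j'(\zeta)\le D-Q$. The resolvent of the $2\times2$ Ritz matrix gives
$$t^2/Q=\zeta-\alpha_j-\beta_j^2/(\zeta-\nu_j)\le\zeta-\alpha_j.\tag{14}$$
On $[\zeta,\frac12]$ the function $\alpha_l-z-\hat\eta_j'(z)$ is analytic and positive, since the upper part of $\eta'_j$ has small mass. By (6), the support of $\eta_j$, and hence of $\eta_k'$, misses this interval. Moreover $\hat\eta_j(\zeta)\ge t^2/(2D-Q)$.

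Put $\omega=\tau_k^2/t^2$, so that $c_k^2t_k^2=(1-\omega)t^2$. Taking means in (5) gives $\alpha_l\le\theta_k+\omega(1-\theta_k)$. Thus $D\le(1+\omega)D'$, and
$$c_k^2t_k^2/D'\le t^2/D.\tag{15}$$
It follows that
$$\hat\eta_k'(\zeta)=\hat\eta_j(\zeta)-\frac{c_k^2t_k^2}{D'}\ge\frac{t^2}{2D-Q}-\frac{t^2}D\ge\frac{t^2}D-\frac{t^2}Q.$$
By (14), the increasing function $z-\alpha_j+\hat\eta_k'(z)$ is at least $t^2/D$ on $[\zeta,\frac12]$. By (6) and (15), $\eta_k^-$ is supported below $\zeta$ and $-\hat\eta_k(\zeta)\le D'/c_k^2$. Since $\sigma_k^2\le2\Delta_k$, this and (11) give the first inequality of (13) for every $\Gamma_1\ge\Gamma$.

Take $\gamma=t_k^2/D'$, which gives the second. Put $b=\theta_j-\nu_j$, so that $\zeta-\alpha_j=\Gamma-b$. By (14), (15) and (4),
$$c_k^2\gamma\le\Gamma-b,\qquad\Delta_k=\frac{\beta_j^2(\theta_k-\nu_j)}{t_k^2}\le(1+2\Gamma)\frac{b\,\Delta_j}\gamma.$$
If $\Delta_j\le\gamma$, then $\Delta_k\le b+2\Gamma\Delta_k$, so $\gamma+\Delta_k\le(1+Ce)\Gamma$. If $\Delta_j>\gamma$, then $\gamma+\Delta_k<\nu_k-\nu_l<\Gamma$ by (12). In either event we may take $\Gamma_1=\max(\Gamma,\gamma+\Delta_k)$.

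*Case 2: $l>k+2$.* The indices $k,\dots,l-1$ form a high run followed by a low run. Put $P_j=\max\operatorname{supp}\mu_j^-$. Admissibility gives $\theta_{l-1}<\zeta$, and the first formula in (6) gives $P_l<\zeta$.

If $j$ and $j+1$ are both low, then $\hat\rho_{j+1}$ is increasing on $(P_{j+1},\frac12]$ and negative at $\frac12$. By (7), $\theta_j\le P_{j+1}$. Working backwards, we obtain $P_k<\zeta$, and $\theta_j<\zeta$ for all low $j$ between $k$ and $l$.

Put $G=\max(\Gamma,\nu_k-\nu_l)$. The measure $\Psi_l^-$ has mass at least $t_{l-1}^2$ in $[\nu_l,\zeta)$, so admissibility gives $t_{l-1}^2\le\Gamma$. By (5), $t_k^2\le2G$. We claim that
$$|\eta_k^-|\le4Ge.$$
If $k+1$ is high, this follows from (11). If $k+1$ is low, then so are all indices up to $l-1$, and (4), (5) and (11) give
$$t_k^2\le c_{l-2}^2t_{l-2}^2+\sum_{k<j<l}\beta_j^2\le|\eta_{l-1}^-|+\Gamma\sum_{k<j<l}\Delta_j\le3\Gamma e.$$

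By (6), any point $\xi>P_k$ in the support of $\eta_k^-$ is an atom. Let $\psi$ be the corresponding unit eigenvector of the compression, taken in the invariant subspace generated by $x_k$. Then $(A-\xi)\psi=t_k(\psi,v_k)u_k$ has squared length $\eta_k(\{\xi\})$. So the spectral part of $\psi$ near $1$ has squared length at most $2|\eta_k^-|$, and
$$\xi=(A\psi,\psi)\le P_k+8Ge<\zeta+8Ge.$$
Now (12) gives $G\le\Gamma+8Ge$, whence $G\le(1+Ce)\Gamma$. The numbers $\gamma=4Ge/D'$ and $\Gamma_1=G+8Ge+\gamma$ satisfy (13).

*Conclusion in both cases.* For a measure $m$ supported below $z$, put $f(z)=\int dm/(z-\lambda)$. Schwarz's inequality gives $(1/f)'\ge1/|m|$. Hence, for $d\ge0$,
$$f(z)\le N\ \text{ and }\ |m|\le\gamma N\quad\text{imply}\quad f(z+d)\le\frac{N\gamma}{\gamma+d}.\tag{16}$$
Apply this to (13), using $\nu_k-\nu_l\ge\Delta_k$. Since $\beta_k^2\le\Delta_k(D'+\Gamma)$, we get
$$\int\frac{d\Psi_k^-}{\nu_k+\Gamma_1-\lambda}\le(1+Ce)D'\frac\gamma{\gamma+\Delta_k}+D'\frac{\Delta_k}{\gamma+\Delta_k}+e\le(1+Ce)D',$$
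and also $|\Psi_k^-|\le(1+Ce)\Gamma_1D'$.

Put $\Gamma'=(1+Ke)\Gamma$, with $K$ large. By (16) again, the integral at $\nu_k+\Gamma'$ is at most $(1+Ce)D'/(1+Ke)$. On the other hand,
$$\alpha_k-\nu_k-\Gamma'\ge D'-2e-Ke/10.$$
For a sufficiently large absolute $K$, and $Ke\le1$, the former bound is the smaller. This proves the lemma.

THEOREM 3. *Let $s\ge2$. The lengths $|x^k|$ have a finite limit for every bounded self-adjoint $A$ and every $x^0\ne0$ if and only if $s=2$.*

*Suppose further that $s=2$ and that the least point $\lambda_*$ of the spectral support of $x^0$ is not isolated in that support. Then the discarded Ritz values $\theta_k$ stay bounded away from $\lambda_*$, and $(\nu_k-\lambda_*)^{1/k}\to1$. For each $s\ge3$, both of these conclusions fail for some compact $A$ and some such $x^0$.*

*Proof.* Let $s=2$ and suppose that the lengths diverge. By [5] we are in the setting of §2, and $t_k\to0$ by Theorem 1.

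At every large entry $l$, the number $\Gamma_l=\epsilon_l+2V_l$ is admissible, and $\Gamma_l\to0$. Fix an entry $k$ so large that Lemma 6 applies from $k$ onwards and $\exp(K\sum_{j\ge k}e_j)\le2$. Repeated use of that lemma shows that, for every large $l$, some number not exceeding $2\Gamma_l$ is admissible at $k$. But $\Psi_k^-$ has mass at least $\beta_k^2$ at $\nu_k$, so every admissible number at $k$ is at least $\beta_k^2>0$. This is a contradiction.

The lengths therefore converge, and the other assertions for $s=2$ follow from Theorem 1. Those for $s\ge3$ follow from Theorems 1 and 2, with the eigenvalues $\exp(-\kappa^n)$, $1<\kappa<\sqrt2$. This completes the proof.
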